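# WHEN MODEL SELECTION PREDICTS BETTER THAN THE TRUE MODEL: NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction without refitting from $K$ nested normal regression models, with known error variance and a known future design. Speed and Yu showed, under side conditions, that asymptotically no selection rule predicts better than the true model, of dimension $k^*$. We determine how far this bound can be strengthened. For a generic pair of designs and any sample size $n>K$, there is a selection rule, depending on $k^*$ and the designs, with smaller expected prediction error than the true model at every parameter value if and only if $k^*\ge4$ and $K-k^*\ge3$. Rules that never underfit need $k^*\ge5$ and $K-k^*\ge5$, and rules that never overfit cannot succeed. For convergent designs we also give a local minimax form of the bound which holds for all rules. Its remainder is $O(n^{-3/2})$, and we find the exact constant. This constant can be attained without knowledge of $k^*$.

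*Key words and phrases*: Model selection, prediction lower bound, admissibility, Stein phenomenon, second-order minimax risk, overfitting and underfitting.

## 1. Introduction

This paper asks whether choosing among least squares fits can give better predictions than always using the true model. Speed and Yu (1993) studied a model that is selected and fitted on a training sample and then used at new values of the regressors. Their Theorem 2.2 bounds the limiting prediction error below by that of the true model. It requires one of three conditions: (A) the rule underfits with non-vanishing probability; (B) each superfluous regressor has the same regression on its predecessors in the two designs; or (C) the rule is of FPE type. Their Theorem 2.3 shows that consistent rules which rarely underfit attain the bound.

We allow all selection rules. Section 2 concerns a fixed sample size. For generic designs, the true model can be dominated exactly when it has at least four regressors and at least three superfluous ones are available. The dominating rule performs no shrinkage or averaging: it always returns one of the least squares fits. In the smallest case it has to use both underfitting and overfitting. Section 3 identifies the largest gain that is possible uniformly over a compact convex set of parameters, and thereby gives a sharp form of the bound which needs none of (A), (B) and (C).

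The closest earlier work on admissibility is that of Kempthorne (1984), who proved that all variable selection procedures are admissible among least squares fits under squared error of prediction; see also Stone (1981). Those results compare risks over the full model. Here, as in Speed and Yu (1993), risks are compared on the true model and the two designs may differ. For unrestricted estimators, domination begins in dimension three (Stein (1956)), and the second-order minimax term has order $n^{-1}$ (Levit (1980), Bickel (1981)). Both answers change when we may only select. Section 4 explains why and discusses the limits of the results. All proofs are in Section 5.

## 2. Selection rules which dominate the true model

### 2.1 *The prediction problem*

Let $X$ be an $n\times K$ training design and $\tilde X$ an $m\times K$ future design, both of rank $K$, with $n>K$. A subscript $k$ on a design denotes its first $k$ columns, and on a square matrix its leading $k\times k$ block. Under the model $M_k$, $1\le k\le K$, the response $y$ is $N(X_k\beta,I)$; the error variance is known and taken to be 1. Write $\hat\beta(k)$ for the least squares estimate under $M_k$.

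Throughout, $d=k^*$ is the dimension of the true model, $\beta\in\mathbf R^d$ is its parameter, and $r=K-d$. The prediction error of $M_k$ is
$$\mathrm{PE}(k)=m+|\tilde X_d\beta-\tilde X_k\hat\beta(k)|^2 .$$
A *selection rule* is a measurable function $\hat k$ of $y$ with values in $\{1,\dots,K\}$. It may depend on both designs. Put $S=n^{-1}X'X$ and $\tilde S=m^{-1}\tilde X'\tilde X$. The *gain* of $\hat k$ is
$$G(\beta)=\operatorname{tr}(S_d^{-1}\tilde S_d)-nm^{-1}E_\beta\{\mathrm{PE}(\hat k)-m\}.\tag{2.1}$$
The rule $\hat k\equiv d$ has gain zero. We say that $\hat k$ *dominates* the true model if $G\ge0$ on $\mathbf R^d$ and $G(\beta)>0$ for some $\beta$. Since $G$ is continuous, it makes no difference whether the points with $\beta_d=0$ are included in this definition.

Write $S=T'T$, with $T$ upper triangular with positive diagonal, and set
$$Q=(T')^{-1}\tilde S\,T^{-1}.$$
Let $w_i\in\mathbf R^d$ consist of the first $d$ entries of the $i$-th column of $Q$. We call the pair of designs *generic* if every minor of $Q$ is non-zero. Each minor is a non-zero polynomial on the symmetric matrices, so for any $S$ this holds for Lebesgue almost every $\tilde S$. For example, it holds when $S=I$ and $\tilde S$ is the Hilbert matrix.

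### 2.2 *The critical dimensions*

**THEOREM 2.1.** *Suppose that $r\ge3$, that $Q_{d,d+1}\ne0$, and that $w_d,w_{d+1},w_{d+2},w_{d+3}$ are linearly independent. Then there is a selection rule with values in $\{d-1,\dots,d+3\}$ such that $G(\beta)>0$ for every $\beta\in\mathbf R^d$.*

**THEOREM 2.2.** *No selection rule dominates the true model under any of the following conditions:*

(i) *$d\le3$;*

(ii) *$r\le2$ and the designs are generic;*

(iii) *$w_i=0$ for all $i>d$.*

Condition (iii) holds if $S$ and $\tilde S$ satisfy (B); see (5.1). The two theorems immediately give our main result.

**COROLLARY 2.1.** *For generic designs, some selection rule dominates the true model if and only if $k^*\ge4$ and $K-k^*\ge3$. In that case it can be chosen to be strictly better at every $\beta$.*

Neither kind of selection error reaches this threshold alone.

**THEOREM 2.3.** (i) *No rule with $\hat k\le d$ dominates the true model.*

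(ii) *If $\min(d,r)\le4$, no rule with $\hat k\ge d$ dominates the true model.*

(iii) *If $\min(d,r)\ge5$ and the designs are generic, some rule with $\hat k\ge d$ has $G(\beta)>0$ for every $\beta$.*

## 3. The sharp remainder in the prediction lower bound

Now let $m,n\to\infty$ with $K$ fixed, and assume that
$$S\to C,\qquad \tilde S\to\tilde C,\qquad C\text{ and }\tilde C\text{ positive definite}.\tag{3.1}$$
Suppose that $d<K$. Let $D$ consist of the first $d$ entries of column $d+1$ of $C$, and define $\tilde D$ likewise. Put
$$\gamma=C_d^{-1}D,\qquad \Delta=\tilde C_d^{-1}\tilde D-\gamma,\qquad g=(-\gamma',1)',$$
$$s^2=g'C_{d+1}g,\qquad \kappa=s^{-2}g'\tilde C_{d+1}g,\qquad v=s^{-1}C_d^{-1}\tilde C_d\Delta .$$
Thus $v\neq0$ exactly when (B) fails for the first superfluous regressor.

Let $\Omega\subset\mathbf R^d$ be compact and convex with non-empty interior, and suppose that $\beta_d\ne0$ on $\Omega$, so that $M_d$ is the smallest true model there. If $v\ne0$, define
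$$\ell=\max\{t:\ \beta\in\Omega\text{ and }\beta+tv\in\Omega\text{ for some }\beta\},\qquad \mu(\Omega)=\frac{512\,\pi^{5/2}}{9\sqrt6\;\kappa^2\ell^3}.$$
If $v=0$, put $\mu(\Omega)=0$.

**THEOREM 3.1.** *Assume* (3.1).

(i) *With the infimum taken over all selection rules,*
$$\inf_{\hat k}\sup_{\beta\in\Omega}nm^{-1}E_\beta\{\mathrm{PE}(\hat k)-m\}=\operatorname{tr}(S_d^{-1}\tilde S_d)-\mu(\Omega)n^{-3/2}+o(n^{-3/2}).$$

(ii) *Given one such set $\Omega_d$ for each $d<K$, there is a single sequence of rules, not depending on the true dimension, which attains this expansion on every $\Omega_d$.*

*Remark.* The leading term converges to the bound of Speed and Yu. So, for the maximum risk over an arbitrarily small ball, their bound holds for every rule. When $v\ne0$ the true model is not second-order minimax, whatever the values of $d\ge1$ and $r\ge1$.

## 4. Discussion

The following informal calculation indicates where the thresholds come from. Suppose that we add $j$ superfluous regressors only when their standardized coefficients lie in a half-ball of small radius $\rho$. This moves the mean of the fit by order $\rho^{j+1}$, at a cost of order $\rho^{j+2}$. Against a prior of width $L$ in the relevant direction, the best such move gains about $L^{-(j+2)}$. For $j=1$ this explains the order $n^{-3/2}$.

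To keep all gains below $1/t$, a prior therefore needs widths $t^{1/3},t^{1/4},t^{1/5},\dots$ in the successive overfitting directions. Dropping a regressor is a similar move, but it is available only near a hyperplane. That hyperplane receives prior weight about $t^{-1/3}$, so this move forces one more width, $t^{(1-1/3)/3}=t^{2/9}$. Domination becomes possible when the volume of the prior must grow faster than $t$. With three superfluous regressors this just happens:
$$\frac13+\frac14+\frac15+\frac29=\frac{181}{180}.$$
With two, further underfitting gives the series $\frac13+\frac14+\frac29+\frac5{48}+\cdots$, whose partial sums stay below 1. With overfitting alone, five terms of $\frac13+\frac14+\cdots$ are needed.

Several ideas here are borrowed. The proofs of non-domination use the method of Blyth (1951). The link between inadmissibility and transience is due to Brown (1971), and our construction is modelled on the flow criterion for transience (Lyons (1983)). A sum of reciprocal exponents also governs the anisotropic Sobolev inequality (Troisi (1969)). Theorem 3.1 follows the pattern of Levit and Bickel, with the 3-Laplacian in place of the Laplacian.

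The results have limits. The rule in Theorem 2.1 depends on $k^*$, and the gain we establish for it is extremely small. It marks the boundary of the lower bound and is not a practical recommendation. Our constructions use the known error variance. Non-generic designs outside the hypotheses of Theorems 2.1 and 2.2 are not classified.

## 5. Proofs

After a reduction to canonical form, we prove Theorems 2.1, 2.2, 2.3 and 3.1 in that order. We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$. The constants never depend on the parameter, nor on the scale $t$ used below. The standard normal density is $\phi$.

Put $Y=n^{-1/2}(T')^{-1}X'y$, and split it as $Y=(U,Z)$. Then $U\sim N(\theta,I_d)$ with $\theta=\sqrt n\,T_d\beta$, and $Z\sim N(0,I_r)$ is independent of $U$. Let $P_k$ be the projection on the first $k$ coordinates, and pad vectors with zeros where necessary. Since $T$ is triangular, $\hat\beta(k)=n^{-1/2}T^{-1}P_kY$. Hence
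$$nm^{-1}\{\mathrm{PE}(k)-m\}=\Lambda_k:=(P_kY-\theta)'Q(P_kY-\theta).$$
As $E\Lambda_d=\operatorname{tr}Q_d=\operatorname{tr}(S_d^{-1}\tilde S_d)$, we have $G=E(\Lambda_d-\Lambda_{\hat k})$. We regard $G$ as a function of $\theta$.

The residual vector from $M_K$ is independent of $Y$, and has a known continuous distribution because $n>K$. Selection rules are therefore equivalent to randomized rules based on $Y$. In particular, a countable mixture of rules is a rule, and its gain is the same mixture of the gains.

Let $\gamma_k$ and $\tilde\gamma_k$ be the coefficients in the regression of column $k+1$ on the first $k$ columns, in $X$ and $\tilde X$ respectively. Column $k+1$ of $T^{-1}$ is $(-\gamma_k',1,0,\dots,0)'/T_{k+1,k+1}$. It follows that
$$(Q_{1,k+1},\dots,Q_{k,k+1})'=(T_k')^{-1}\tilde S_k(\tilde\gamma_k-\gamma_k)/T_{k+1,k+1}.\tag{5.1}$$
Under (3.1), the same calculation gives $T_d^{-1}w_{d+1}\to v$ and $Q_{d+1,d+1}\to\kappa$.

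For a function $f$ on $\mathbf R^d$ write $\bar f(\theta)=E_\theta f(U)$. Put $V_k=(P_k-P_d)Y$, with coordinates $V_{k,i}$. Define the *shift* and the *cost* of a rule by
$$F(x)=E\Big\{\sum_iV_{\hat k,i}\,w_i\Bigm| U=x\Big\},\qquad J(x)=E\{V_{\hat k}'QV_{\hat k}\mid U=x\}.$$
Neither depends on $\theta$. Expanding $\Lambda_{\hat k}$ gives
$$G(\theta)=-2E_\theta\langle U-\theta,F(U)\rangle-\bar J(\theta).\tag{5.2}$$
We shall use Stein's identity
$$E_\theta\{\langle U-\theta,z\rangle f(U)\}=\overline{\partial_zf}(\theta),$$
which is valid if $f$ is bounded and uniformly Lipschitz along lines parallel to $z$.

**LEMMA 5.1.** *Let $j\le r$ and $0\neq z\in\operatorname{span}(w_{d+1},\dots,w_{d+j})$. If $f$ is measurable and $\sup|f|$ is small enough, there is a rule with values in $\{d,d+j\}$ such that $F=fz$ and $J\lesssim|f|^{(j+2)/(j+1)}$.*

PROOF. Write $z=\sum_{i\le j}\alpha_iw_{d+i}$ and $Z^{(j)}=(Z_1,\dots,Z_j)$. Choose $M_{d+j}$ when $|Z^{(j)}|\le\rho(U)$ and $f(U)\langle\alpha,Z^{(j)}\rangle>0$. By symmetry, the integral of $Z^{(j)}$ over this half-ball is $e(\rho)\operatorname{sign}(f)\alpha/|\alpha|$. Here $e$ is continuous, strictly increasing, and of exact order $\rho^{j+1}$ near zero. Choose $\rho$ so that $e(\rho)=|f||\alpha|$. Then $F=fz$ and $J\lesssim\rho^{j+2}$. □

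**LEMMA 5.2.** *Fix $z\ne0$ and an integer $i\ge0$, and let $\psi(s)=\exp(-|x+sz|^2/2)$. Uniformly in $x\in\mathbf R^d$,*
$$\sup_{|s|\le1/2}|\psi^{(i)}(s)|\lesssim\int_{-1}^1\psi .$$

PROOF. For given $s$ there is a real $b$ such that $\psi(s+h)=\psi(s)\exp(bh-|z|^2h^2/2)$ for all $h$. Therefore
$$|\psi^{(i)}(s)|\lesssim(1+|b|)^i\psi(s)\lesssim\psi(s)\int_{-1/2}^{1/2}e^{bh}\,dh\lesssim\int_{-1}^1\psi .\qquad\square$$

PROOF OF THEOREM 2.1. For each large $t$ we construct a rule whose gain is nearly proportional to $\bar\tau_t-\bar\tau_{2t}$, where $\tau_t$ is a density that spreads out as $t$ grows. A mixture of these rules will have a telescoping gain.

*Step 1: coordinates and scales.* Put
$$z_1=\frac{w_{d+1}}{Q_{d,d+1}},\quad z_2=w_{d+2}-Q_{d,d+2}z_1,\quad z_3=w_{d+3}-Q_{d,d+3}z_1,\quad z_4=w_d-Q_{dd}z_1 .$$
These vectors are independent. The last coordinate of $z_1$ is 1, and $z_2,z_3,z_4$ lie in the hyperplane $\{x_d=0\}$. Extend the latter three to a basis $z_2,\dots,z_d$ of that hyperplane, and write $x=\sum s_iz_i$. Then $s_1=x_d$. Let $\partial_i=\partial_{z_i}$. All functions constructed below depend only on $s_1,\dots,s_4$.

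For large $t$ set
$$(L_1,L_2,L_3,L_4)=(t^{60},t^{45},t^{36},t^{40}),\qquad\lambda=t^{1/2},\qquad\eta=t^{-1/4},\qquad\delta=t^{-40-1/8}.$$
Note that $L_1L_2L_3L_4=t^{181}$, whereas $L_i^{i+2}=t^{180}$ for $i\le3$.

Let $p_i$ be the uniform density on $[-L_i,L_i]$ in the variable $s_i$. Let $p_0$ be the uniform density on $[-1,1]$ in the variable $s_1$. Put
$$p=(p_0+p_1)/2,\qquad\tau_t=p\,p_2p_3p_4 .$$
A star on $L_i$, $p_i$ or $p$ means that $t$ is replaced by $2t$. Define $B=\{|s_i|\le L_i^*,\ i\le4\}$ and $B_0=B\cap\{|s_1|\le1\}$. Then
$$1_B\lesssim t^{181}\tau_{2t},\qquad1_{B_0}\lesssim t^{121}\tau_{2t}.\tag{5.3}$$

Suppose that $h=h(s_1)$ is supported in $[-1/2,1/2]$, and that $H=H(s_2,s_3,s_4)$ is supported in the cross-section of $B$. Apply Lemma 5.2 with $i=0$ along each line parallel to $z_1$, and then (5.3). This gives
$$\overline{|hH|}\lesssim t^{121}\,\|h\|_1\|H\|_\infty\,\bar\tau_{2t}.\tag{5.4}$$

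*Step 2: a decomposition of $\tau_t-\tau_{2t}$.* Let
$$H=p_2^*p_3^*\int_{-\infty}^{s_4}(p_4-p_4^*),$$
and let $H_+$ and $H_-$ be its positive and negative parts. They are supported in the cross-section of $B$ and are Lipschitz in $s_4$, with
$$H_\pm\lesssim t^{-81},\qquad|\partial_4H_\pm|\lesssim t^{-121}.$$
Define the probability densities $\nu_\pm(s_1)=2\delta^{-2}|s_1|1_{\{0<\pm s_1<\delta\}}$, and put $W=\nu_+H_+-\nu_-H_-$. Changing one factor of $\tau_t$ at a time, we obtain
$$\tau_t-\tau_{2t}=g_1+g_2+g_3+\partial_4W\tag{5.5}$$
almost everywhere, where
$$\begin{aligned}
g_1&=(p-p_1^*)p_2p_3p_4+(p_1^*-p^*)p_2^*p_3^*p_4^*+(p_1^*-\nu_+)\partial_4H_+-(p_1^*-\nu_-)\partial_4H_-,\\
g_2&=p_1^*(p_2-p_2^*)p_3p_4,\\
g_3&=p_1^*p_2^*(p_3-p_3^*)p_4 .
\end{aligned}$$
Each $g_i$ is bounded and supported in $B$. It satisfies $\int g_i\,ds_i=0$ and $\int|g_i|\,ds_i\lesssim L_it^{-181}$. Its primitive $f_i$ in the variable $s_i$ therefore satisfies $|f_i|\lesssim L_it^{-181}1_B$.

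*Step 3: three overfitting rules.* For $i=1,2,3$, Lemma 5.1 with $j=i$ gives a rule with shift $-\lambda f_iz_i$. By (5.3), its cost satisfies
$$J\lesssim(\lambda L_it^{-181})^{(i+2)/(i+1)}1_B=\lambda t^{-181}(\lambda/t)^{1/(i+1)}1_B\lesssim\lambda t^{-1/8}\tau_{2t}.$$
By (5.2) and Stein's identity, its gain is
$$2\lambda\bar g_i+O(\lambda t^{-1/8}\bar\tau_{2t}).\tag{5.6}$$
Here and below the error terms are uniform in $\theta$.

*Step 4: an underfitting rule.* Given $U=x$, choose $M_{d-1}$ with probability
$$q(x)=2\lambda\delta^{-2}\{H_+1_{\{0<s_1<\delta\}}+H_-1_{\{-\delta<s_1<0\}}\},$$
and otherwise choose $M_d$. Since $q\lesssim t^{-1/4}$, this is a valid probability for large $t$. The shift is $-qs_1w_d=-\lambda Ww_d$, and the cost is $Q_{dd}\,qs_1^2\lesssim\lambda\delta|W|$. By (5.4),
$$\bar J\lesssim\lambda\delta t^{40}\bar\tau_{2t}=\lambda t^{-1/8}\bar\tau_{2t}.$$
Since $w_d=z_4+Q_{dd}z_1$, the gain is
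$$2\lambda\overline{\partial_4W}+2\lambda Q_{dd}E_\theta\{\langle U-\theta,z_1\rangle W(U)\}+O(\lambda t^{-1/8}\bar\tau_{2t}).\tag{5.7}$$

*Step 5: cancelling the middle term of* (5.7). An exact cancellation by overfitting would cost too much, because $W$ lives on a very thin strip. Instead we use a wider strip and match moments.

There are functions $\chi_\pm(s_1)$, supported in $[-\eta,\eta]$ and with $|\chi_\pm|\lesssim\eta^{-1}$, whose moments of orders $0,\dots,160$ equal those of $\nu_\pm$. To see this, take polynomials $\pi_0,\dots,\pi_{160}$ with $\int_{-1}^1s^i\pi_j(s)\,ds=1_{\{i=j\}}$ for $0\le i,j\le160$. On $[-\eta,\eta]$ set
$$\chi_\pm(s)=\eta^{-1}\sum_j\Big(\int(h/\eta)^j\nu_\pm(h)\,dh\Big)\pi_j(s/\eta).$$
The coefficients are at most 1 in absolute value, since $\delta\le\eta$.

Put $W^\circ=\chi_+H_+-\chi_-H_-$. Lemma 5.1 with $j=1$ gives a rule with shift $\lambda Q_{dd}W^\circ z_1$. By (5.4), its cost satisfies
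$$\bar J\lesssim t^{121}\eta\,(\lambda t^{-81}/\eta)^{3/2}\bar\tau_{2t}=\lambda t^{-1/8}\bar\tau_{2t}.$$
Its gain is thus
$$-2\lambda Q_{dd}E_\theta\{\langle U-\theta,z_1\rangle W^\circ(U)\}+O(\lambda t^{-1/8}\bar\tau_{2t}).\tag{5.8}$$

Fix $s_2,\dots,s_d$, and let $\psi(s_1)$ be the density of $U$ along the resulting line. Then $\langle x-\theta,z_1\rangle\psi=-\psi'$. Expand $\psi'$ at zero to order 160. The matching of moments and Lemma 5.2 give
$$\Big|\int\psi'(\nu_\pm-\chi_\pm)\,ds_1\Big|\lesssim\eta^{161}\sup_{|s|\le\eta}|\psi^{(162)}(s)|\lesssim\eta^{161}\int_{-1}^1\psi .$$
Multiply by $H_\pm$, integrate over the other coordinates, and use (5.3). We obtain
$$|E_\theta\{\langle U-\theta,z_1\rangle(W-W^\circ)(U)\}|\lesssim\eta^{161}t^{40}\bar\tau_{2t}=t^{-1/4}\bar\tau_{2t}.\tag{5.9}$$

*Step 6: mixing.* Use each of the five rules above with probability $1/5$. By (5.5)–(5.9), there is a constant $c>0$ such that, for all large $t$ and all $\theta$, the resulting gain satisfies
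$$G_t\ge\tfrac25t^{1/2}\{\bar\tau_t-(1+ct^{-1/8})\bar\tau_{2t}\}.\tag{5.10}$$

Let $t_l=2^lt_0$, with $t_0$ large. Define $A_0=1$ and $A_{l+1}=(1+ct_l^{-1/8})A_l$. The sequence $A_l$ is bounded, so $N=\sum_lA_lt_l^{-1/2}$ is finite. Use the rule at scale $t_l$ with probability $A_lt_l^{-1/2}/N$. Since $\sup\tau_t\to0$ as $t\to\infty$,
$$G\ge\frac2{5N}\sum_{l\ge0}(A_l\bar\tau_{t_l}-A_{l+1}\bar\tau_{t_{l+1}})=\frac2{5N}\bar\tau_{t_0}.$$
The right-hand side is positive at every $\theta$. □

We turn to the lower bounds. Give $\theta$ a prior with finite second moments, and put $u=E(\theta\mid U)-U$. The posterior expectation of $\Lambda_d-\Lambda_k$ is
$$\Gamma_k=2\sum_iV_{k,i}\langle w_i,u\rangle-V_k'QV_k .$$
So for every rule and every $k$,
$$E\{1_{\{\hat k=k\}}(\Lambda_d-\Lambda_k)\}\le E\Gamma_k^+ .\tag{5.11}$$
If $A$ is a fixed positive definite matrix, there is a constant $c$ such that
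$$(2\langle\xi,b\rangle-\xi'A\xi)^+\lesssim|b|^2\,1_{\{|\xi|\le c|b|\}}.\tag{5.12}$$

Let $\Psi_j(u)$ be the expectation of $\Gamma_{d+j}^+$ over $Z$, for fixed $u$. It is a convex function of $u$. With $b=(\langle w_{d+i},u\rangle)_{i\le j}$, inequality (5.12) gives
$$\Psi_j(u)\lesssim\min(|b|^2,|b|^{j+2}).\tag{5.13}$$

Now take a basis $v_1,\dots,v_d$ of $\mathbf R^d$ and exponents $a_1\ge\dots\ge a_d\ge0$. Consider the prior $N(0,\Pi)$, where
$$\Pi=\sum_it^{2a_i}v_iv_i',\qquad t\to\infty .$$
Write $\mathcal V_i=\operatorname{span}(v_1,\dots,v_i)$.

**LEMMA 5.3.** *The following hold for this prior.*

(a) *If $w_{d+1},\dots,w_{d+j}\in\mathcal V_i$ and $(j+2)a_i\ge1$, then $E\Gamma_{d+j}^+\lesssim t^{-1}$.*

(b) *Let $\xi$ consist of the last $j$ coordinates of $U$. Suppose that $a_d>0$, that $w_{d-j+1},\dots,w_d\in\mathcal V_i$, and that $\det\operatorname{Cov}\xi\gtrsim t^{2\alpha}$, where $\alpha+(j+2)a_i\ge1$. Then $E\Gamma_{d-j}^+\lesssim t^{-1}$.*

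(c) *Suppose that $\sum a_i<1$, and that $E\Gamma_k^+\lesssim t^{-1}$ for every $k\ne d$ which a rule may choose. Then that rule does not dominate the true model.*

PROOF. Here $U\sim N(0,I+\Pi)$ and $u=-(I+\Pi)^{-1}U$. For fixed $w\in\mathcal V_i$, the variable $\langle w,u\rangle$ is centred normal, with variance at most $w'\Pi^{-1}w\lesssim t^{-2a_i}$. Part (a) now follows from (5.13).

For (b), put $b=(\langle w_l,u\rangle)_{d-j<l\le d}$. By (5.12), $\Gamma_{d-j}^+\lesssim|b|^21_{\{|\xi|\le c|b|\}}$. Write $b=M\xi+b^\circ$, with $b^\circ$ independent of $\xi$; then $\operatorname{Cov}b^\circ\le\operatorname{Cov}b$. Since $\operatorname{Cov}(u,U)=-I$, the matrix $\operatorname{Cov}(b,\xi)$ does not depend on $t$. Also $(\operatorname{Cov}\xi)^{-1}\to0$, because $a_d>0$. Hence $M\to0$, and for large $t$ the event $|\xi|\le c|b|$ implies $|b|\le2|b^\circ|$. Conditioning on $b^\circ$ and bounding the density of $\xi$ by its maximum gives
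$$E\Gamma_{d-j}^+\lesssim(\det\operatorname{Cov}\xi)^{-1/2}E|b^\circ|^{j+2}\lesssim t^{-\alpha-(j+2)a_i}.$$

For (c), suppose that the rule dominates. By continuity, its gain is bounded away from zero on some ball. On that ball the prior density is at least a constant times $t^{-\sum a_i}$. As the gain is non-negative elsewhere, (5.11) gives $t^{-\sum a_i}\lesssim t^{-1}$. This is false for large $t$. □

PROOF OF THEOREM 2.2. (i) Take $a_1=1/3$ and all the other exponents equal to $1/4$. Their sum is at most $5/6$. If $r\ge1$, choose the basis so that $w_{d+1}\in\mathcal V_1$. Lemma 5.3(a) applies with $i=1$ for $j=1$, and with $i=d$ for $j\ge2$. Lemma 5.3(b) applies for every $j\ge1$, with $i=d$ and $\alpha=j/4$. Part (c) completes the argument.

(ii) By (i) we may assume that $d\ge4$. We may also assume that $r=2$. Indeed, if we border $Q$ with a new row and column, each new minor is a non-zero polynomial in the new entries, since the old minors are non-zero. So there is a positive definite bordering with all minors non-zero. Every rule for the original problem is a rule for the enlarged canonical problem, with the same gain.

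Take
$$(v_1,\dots,v_d)=(w_{d+1},w_{d+2},w_d,w_{d-1},\dots,w_3),$$
which is a basis by genericity. Define
$$a_1=\tfrac13,\qquad a_2=\tfrac14,\qquad c_j=1-\sum_{i\le j}a_i,\qquad a_{j+2}=\frac{c_j}{j+2}\quad(j\ge1).$$

We claim that every $c_j$ is positive. The first four values are $2/3$, $5/12$, $7/36$ and $13/144$. The ratios $\rho_j=c_{j+1}/c_j$ satisfy
$$\rho_{j+1}=1-\frac1{(j+2)\rho_j}.$$
We have $\rho_3=13/28\ge2/5$. For $j\ge3$, the inequality $\rho_j\ge2/5$ implies $\rho_{j+1}\ge1/2$. This proves the claim. Consequently the $c_j$ and the $a_j$ are positive and decreasing, and $\sum_{i\le d}a_i<1$.

Lemma 5.3(a) applies to $j=1,2$, with $i=j$. For underfitting by $j\le d-1$ regressors, note that the last $j$ coordinates of $v_1,\dots,v_j$ form a non-singular matrix, again by genericity. Keeping only the first $j$ terms of $\Pi$, we get
$$\det\operatorname{Cov}\xi\gtrsim t^{2(a_1+\dots+a_j)}.$$
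So we may take $\alpha=1-c_j$. For $j\le d-2$ use $i=j+2$, which gives $\alpha+(j+2)a_i=1$. For $j=d-1$ use $i=d$, noting that $(d+1)a_d\ge c_{d-2}\ge c_{d-1}$. Thus Lemma 5.3(b) applies to every $j$, and (c) gives the result.

(iii) Use the prior $N(0,\epsilon^{-1}Q_d-I)$, with $\epsilon>0$ small. Then $u=-\epsilon Q_d^{-1}U$, so $\langle w_i,u\rangle=-\epsilon U_i$ for $i\le d$. For $k<d$ it follows that
$$\Gamma_k=2\epsilon|V_k|^2-V_k'QV_k\le0 .$$
For $k>d$ the hypothesis gives $\Gamma_k=-V_k'QV_k\le0$. By (5.11), the average gain of every rule is at most zero. Since the prior has a positive density, no rule dominates. □

PROOF OF THEOREM 2.3. (i) The argument just given for $k<d$ did not use the hypothesis of Theorem 2.2(iii), so it proves this part.

(ii) Choose a basis with $w_{d+j}\in\mathcal V_j$ for $j\le\min(d,r)$. Put $a_i=1/(i+2)$ for $i\le\min(d,4)$, and $a_i=0$ otherwise. Then $\sum a_i\le19/20$. Lemma 5.3(a) applies to every $j\le r$, with $i=\min(j,d)$. Now use (c).

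(iii) Extend $z_i=w_{d+i}$, $i\le5$, to a basis. Take $L_i=t^{420/(i+2)}$, so that $L_1\cdots L_5=t^{459}$. With $p_i$ and $\lambda$ as before, put $\tau_t=p_1\cdots p_5$. Changing one factor at a time gives
$$\tau_t-\tau_{2t}=\sum_{i\le5}\partial_if_i,\qquad|f_i|\lesssim L_i\tau_{2t}.$$
The rule of Lemma 5.1 with shift $-\lambda f_iz_i$ has cost
$$J\lesssim\lambda(\lambda t^{-39})^{1/(i+1)}\tau_{2t}\lesssim\lambda t^{-1/8}\tau_{2t}.$$
An equal mixture of these five rules satisfies (5.10), and Step 6 above finishes the proof. □

PROOF OF THEOREM 3.1. Part (i) asserts that $n^{3/2}\sup_{\hat k}\inf_\Omega G\to\mu(\Omega)$. Under (3.1), $Q$ and $T$ converge to non-singular limits, so the constants below are uniform for large $m$ and $n$.

*No rule gains more.* Give $\beta$ the prior density $f^3$, where $f\ge0$ is smooth with compact support in the interior of $\Omega$.

For $k<d$ we have $\Lambda_k\gtrsim\theta_d^2\gtrsim n$ on $\Omega$, while $\Lambda_d\lesssim|U-\theta|^2$. Hence $E(\Lambda_d-\Lambda_k)^+$ is exponentially small in $n$, and underfitting may be ignored.

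Integration by parts gives
$$u=n^{-1/2}E(\zeta\mid U),\qquad\zeta=3(T_d')^{-1}\nabla f(\beta)/f(\beta).$$
Note that $|\nabla f|/f$ has a finite third moment under the prior. By Jensen's inequality,
$$E\Gamma_{d+j}^+\le E\Psi_j(n^{-1/2}\zeta).$$
For $j\ge2$, (5.13) gives
$$n^{3/2}\Psi_j(n^{-1/2}\zeta)\lesssim|\zeta|^3\min(1,n^{-1/2}|\zeta|),$$
whose expectation tends to zero by dominated convergence. For $j=1$, bounding the density of $Z_1$ by $\phi(0)$ gives
$$\Psi_1(u)\le\phi(0)\int\big(2z\langle w_{d+1},u\rangle-Q_{d+1,d+1}z^2\big)^+dz=\frac{4\phi(0)|\langle w_{d+1},u\rangle|^3}{3Q_{d+1,d+1}^2}.$$
Combining these bounds with (5.11), we obtain
$$\limsup n^{3/2}\sup_{\hat k}\inf_\Omega G\le36\,\phi(0)\kappa^{-2}\int|\partial_vf|^3\,d\beta .\tag{5.14}$$

If $v=0$, the right-hand side vanishes. The rule $\hat k\equiv d$ has gain zero, so (i) follows in this case. Assume from now on that $v\neq0$.

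We use the classical value of the first Dirichlet eigenvalue of the one-dimensional $p$-Laplacian (see Lindqvist (1995)): for $1<p<\infty$,
$$\inf_{0\ne h\in W_0^{1,p}(0,\ell)}\frac{\int|h'|^p}{\int|h|^p}=(p-1)\Big(\frac{2\pi}{p\,\ell\sin(\pi/p)}\Big)^p .$$
For $p=3$ this equals $128\pi^3/(81\sqrt3\,\ell^3)$. By density, the infimum may be restricted to non-negative smooth functions with compact support.

The interior of $\Omega$ contains thin tubes around segments in direction $v$ whose lengths, in units of $v$, approach $\ell$. On such a tube, let $f$ be the product of a near-minimizer $h$ and a transversal bump function, normalized so that $\int f^3=1$. The right-hand side of (5.14) then approaches
$$\frac{36\,\phi(0)}{\kappa^2}\cdot\frac{128\pi^3}{81\sqrt3\,\ell^3}=\mu(\Omega).$$

*The gain is attained.* Fix $0<\mu<\mu(\Omega)$, and put $b=\frac{2\sqrt2}3\kappa\,\phi(0)^{-1/2}$. The solution of
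$$-2h'=\mu+b|h|^{3/2},\qquad h(0)=0,$$
exists on the interval $(-\ell_\mu/2,\ell_\mu/2)$, where
$$\ell_\mu=4\int_0^\infty\frac{dh}{\mu+bh^{3/2}}=\frac{16\pi}{3\sqrt3}\,\mu^{-1/3}b^{-2/3}=\ell\,\{\mu(\Omega)/\mu\}^{1/3}>\ell .$$

There is a smooth function $\omega$ on $\mathbf R^d$ with $\partial_v\omega=1$ and $|\omega|<\ell_\mu/2$ on $\Omega$. To construct it, write $\beta=\beta_\perp+\sigma v$ with $\beta_\perp\perp v$. By compactness, each $\beta_\perp$ has a neighbourhood over which all the sections of $\Omega$ lie in one $\sigma$-interval of length less than $\ell_\mu$. Combine the midpoints of these intervals by a partition of unity, and subtract the result from $\sigma$.

Let $H$ be a compactly supported $C^1$ function which equals $h\circ\omega$ near $\Omega$. Then
$$-2\partial_vH-b|H|^{3/2}=\mu\quad\text{on }\Omega .$$
Define $\rho\ge0$ by $\phi(0)-\phi(\rho)=n^{-1}|H(\hat\beta(d))|$. Choose $M_{d+1}$ when $|Z_1|\le\rho$ and $Z_1H(\hat\beta(d))>0$, and choose $M_d$ otherwise. This rule has shift $n^{-1}H(\hat\beta(d))w_{d+1}$. Its cost is
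$$Q_{d+1,d+1}\int_0^\rho z^2\phi(z)\,dz=n^{-3/2}\{b|H(\hat\beta(d))|^{3/2}+o(1)\},$$
uniformly in the data. Recall that $\hat\beta(d)=n^{-1/2}T_d^{-1}U$ and $T_d^{-1}w_{d+1}\to v$. By (5.2) and Stein's identity,
$$n^{3/2}G(\beta)=E_\beta\{(-2\partial_vH-b|H|^{3/2})(\hat\beta(d))\}+o(1).$$
The function in braces is bounded and uniformly continuous, so the right-hand side tends to $\mu$ uniformly on $\Omega$. Letting $\mu\uparrow\mu(\Omega)$ proves (i).

For (ii), choose for each $d<K$ a rule $\hat k_d$ which comes within $n^{-2}$ of the infimum in (i) for $\Omega_d$. Put $\hat k_K\equiv K$. Let $\check k$ minimize $\sum_{i>k}Y_i^2+k\sqrt n$ over $1\le k\le K$, and use the rule $\hat k_{\check k}$.

Suppose that $\beta\in\Omega_d$. The event $\check k>d$ requires $|Z|^2\ge\sqrt n$. The event $\check k<d$ requires $Y_d^2\le K\sqrt n$, although $\theta_d^2\gtrsim n$. So $\mathrm{pr}(\check k\ne d)\lesssim\exp(-c\sqrt n)$ for some $c>0$, uniformly on $\Omega_d$. Moreover, $E\max_k\Lambda_k^2\lesssim n^2$ there. By the Cauchy–Schwarz inequality, the gains of $\hat k_{\check k}$ and $\hat k_d$ differ by $o(n^{-3/2})$, uniformly on $\Omega_d$. □
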